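# Unequal Dimensions: When Does the Stochastic Response Dynamic Find Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gandhi's stochastic response dynamic, a randomly chosen player samples an action uniformly and accepts it with a logit probability. We ask how the success of this process depends on the dimensions of the action sets. We consider $C^2$ games on rectangles, with two or more players, that are differentiably strictly quasiconcave and have interior best responses. As the noise vanishes, the stationary distribution concentrates on Nash equilibria for an open dense set of these games if and only if *there are exactly two players and their action sets have different dimensions*. On that set, play approaches the equilibria in probability under every cooling schedule, although sample paths need not converge. In every other configuration there is an open set of monotone, Nash connected games whose unique equilibrium receives no limiting mass. A two-player monotone game with equal dimensions can be repaired by giving one player an otherwise useless coordinate.

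## 1 Introduction

The usual way to show that a learning process finds equilibrium in a continuous game is to assume structure in the payoffs, such as a potential, strategic complementarity or monotonicity. The number of coordinates that each player controls is expected to affect only the speed of learning.

This paper shows that for one simple process those numbers decide the outcome. The process is the *stochastic response dynamic* of Gandhi [8], a Metropolis algorithm in which each player uses his own utility. It has a unique stationary distribution $P^T$ at each noise level $T>0$. We ask for which numbers of players, and which action dimensions, $P^T$ concentrates on the Nash equilibria of a typical game as $T\to0$.

We work with $C^2$, differentiably strictly quasiconcave games whose best responses are interior. Within this class the answer is complete.

* With two players of different dimensions, $P^T$ concentrates on the equilibria for an open dense set of games. It also does so for every zero-sum game, every monotone game, and every regular game in which one player has a scalar action. In these games, play approaches the equilibria in probability however quickly or slowly the noise is removed.
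* With two players of equal dimension, or with three or more players of any dimensions, there is an open set of monotone games in which every limit of $P^T$ gives the unique equilibrium probability zero.

The games in the second statement are Nash connected: improvement paths lead from every state to every neighborhood of the equilibrium. They therefore contradict Theorem 2 of [8], which asserts that Nash connectedness suffices for concentration.

The mechanism behind the first statement is as follows. A player with $m$ coordinates, at distance $r$ from his best response, accepts about a fraction $r^m$ of his candidates. Near an equilibrium, the player with fewer coordinates is thus much faster, and she nearly best responds before her opponent moves again. If the opponent, with $m_1$ coordinates, lands at distance $r$ from his equilibrium action, play waits there for about $r^{-m_1}$ periods. This function just fails to be integrable on $\mathbb R^{m_1}$, so the mean wait is infinite. The inequality of dimensions also makes such landings possible, since it leaves a direction in which the slow player can move without provoking any first-order reaction.

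The noiseless process is the better-reply dynamic of Friedman and Mezzetti [7], who constructed improvement paths toward equilibrium in generic two-player quasiconcave games with scalar actions. Dindoš and Mezzetti [4] proved convergence for a class of aggregative games and gave a two-player example in which the process does not converge. That example is the closest precedent for our negative results. Divergence of paths does not settle our question, however, since we exhibit games in which play converges in probability while almost every path diverges. Other payoff-based or comparison-based rules converge under structural assumptions such as an ordinal potential [2, 1]. Our generic result needs no such structure.

Hart and Mas-Colell [10] showed that no deterministic uncoupled dynamic of their kind always converges. Regret testing [6, 9] obtains convergence in finite games from a designed rule for stopping the search, whereas the process studied here has no memory or threshold. Jaggard et al. [11] classified the sizes of generic finite games that historyless rules can solve. We know of no earlier classification by action dimension.

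Three ideas that we use have precedents. Leslie and Collins [12] stabilize learning by assigning players different time scales; here the separation arises unaided. Long waits near an unstable point are familiar from intermittency [14]. Schofield [16] used Lie brackets to produce improvement cycles in voting.

Sections 2 and 3 define the games and the process. Sections 4 and 5 prove the positive results, and Section 6 constructs the counterexamples. Section 7 states the classification and two consequences.

## 2 Smooth Games and Nash Equilibrium

There are $n\ge2$ players. Player $i$ chooses from a closed rectangle $A_i\subset\mathbb R^{m_i}$, where $m_1\ge\dots\ge m_n\ge1$. Rescaling coordinates does not affect uniform sampling, so we take $A_i=[-\frac12,\frac12]^{m_i}$. Put $A=\prod_iA_i$ and $F_i=\nabla_{a_i}u_i$.

**Definition 1.** The class $\mathcal S$ consists of the games $(u_1,\dots,u_n)\in C^2(A)^n$ such that, for every $i$ and $a$:

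1. $v\cdot D^2_{ii}u_i(a)v<0$ whenever $v\ne0$ and $v\cdot F_i(a)=0$;
2. the best response $b_i(a_{-i})$ lies in the interior of $A_i$.

The first condition is differentiable strict quasiconcavity. It implies strict quasiconcavity in own action, and together with the second it gives $F_i(a)=0$ exactly when $a_i=b_i(a_{-i})$. The class $\mathcal S$ is open in the $C^2$ topology, which we use throughout. By the implicit function theorem, $b_i$ is $C^1$ and varies continuously in $C^1$ with the game. Taylor's theorem and compactness give constants $c,C>0$ such that

$$c|a_i-b_i(a_{-i})|^2\le u_i(b_i(a_{-i}),a_{-i})-u_i(a)\le C|a_i-b_i(a_{-i})|^2.\tag{1}$$

The values of $c$ and $C$ may change from line to line. We write $\mathcal E$ for the set of pure Nash equilibria.

We call a game *monotone* if it satisfies Rosen's condition [15]: for some weights $w_i>0$, the Jacobian of $(w_iF_i)_i$ has negative definite symmetric part on $A$. This condition is open. A monotone game in $\mathcal S$ has a unique equilibrium $a^*$, and

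$$\sum_iw_iF_i(a)\cdot(a_i-a_i^*)\le-c|a-a^*|^2.\tag{2}$$

Such a game is Nash connected. Indeed, the closure of the set reachable from a given state by strict single-player improvements is itself closed under improvements, by continuity. Its point nearest to $a^*$ must be $a^*$, since otherwise (2) lets some player improve by moving slightly toward $a_i^*$.

## 3 The Stochastic Response Dynamic

For $T>0$ define

$$p_i(z,a)=\frac1{1+\exp[-(u_i(z,a_{-i})-u_i(a))/T]}.$$

For $T=0$, let $p_i(z,a)$ be the indicator of $u_i(z,a_{-i})>u_i(a)$.

**Algorithm 1** (Gandhi [8])**.** *From the current state $a$:*

1. *Choose a player $i$ uniformly.*
2. *Draw a candidate $z$ uniformly from $A_i$.*
3. *Replace $a_i$ by $z$ with probability $p_i(z,a)$, and return to step 1.*

We say that player $i$ *moves* when he accepts, and we call $\lambda_i(a)=\int p_i(z,a)\,dz$ his *rate*. Let $K^T$ be the transition kernel, and put $K=K^0$. For $T>0$ the $n$-step kernel dominates a multiple of Lebesgue measure, so there is a unique stationary distribution $P^T$.

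**Definition 2.** The dynamic *solves* a game if every invariant probability measure of $K$ is carried by $\mathcal E$.

**Lemma 1.** *Suppose the dynamic solves a game in $\mathcal S$. Then $P^T(O)\to1$ as $T\to0$ for every neighborhood $O$ of $\mathcal E$. Moreover, from any initial state and under any deterministic schedule $T_t\ge0$ with $T_t\to0$, the distance from the state $a^t$ to $\mathcal E$ tends to zero in probability.*

*Proof.* An indifference set meets each line in at most two points, so it is null. By dominated convergence, $K^Tf(a)$ is jointly continuous on $[0,1]\times A$ for continuous $f$. Every weak limit of $P^T$ as $T\to0$ is therefore $K$-invariant, which proves the first claim.

For the second, let $\mu$ be the weak limit of the laws of $a^{t_k}$, where $t_k\to\infty$. It suffices to show that $\mu$ is invariant. For each $j$ we have $\mu=\nu_jK^j$, where $\nu_j$ is a limit point of the laws of $a^{t_k-j}$.

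We use Foguel's zero–two law [5]: a positive contraction $K$ on $L^1$ with $\|K^2-K\|<2$ satisfies $\|K^{j+1}-K^j\|\to0$. Apply it to the measures absolutely continuous with respect to $\sum_{j,l\ge0}2^{-j-l}\nu_jK^l$. To check the hypothesis, note that with probability $\frac12$ the candidate lies in the better half of the chosen player's action set. His rate is then at most $\frac12$ after the step, so the next step changes nothing with probability at least $1/(2n)$. Hence $K(a,\cdot)$ and $K^2(a,\cdot)$ share mass at least $1/(4n)$ for every $a$. It follows that $\|\mu K-\mu\|\le\|K^{j+1}-K^j\|\to0$. □

## 4 Why Unequal Dimensions Help

In this section and the next, $n=2$, $m_1>m_2$, $T=0$, and all games lie in $\mathcal S$. States are written $(x,y)$. An *equilibrium action* is the first component $x^*$ of an equilibrium $(x^*,y^*)$.

### 4.1 Waiting Near an Equilibrium

Let $\tau$ be the first step at which player 1 moves.

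**Lemma 2.** *For every equilibrium $(x^*,y^*)$ there are $\delta,c>0$ such that*

$$E_{(x,y)}\tau\ge c|x-x^*|^{-m_1}\quad\text{whenever }0<|x-x^*|\le\delta\text{ and }|y-y^*|\le\delta.$$

*Proof.* Put $r=|x-x^*|$. Let $y_t$ be player 2's action in a coupled process that discards all of player 1's candidates. The two processes agree before $\tau$. Put $d_t=|y_t-b_2(x)|$.

Player 2 holds the best of her initial action and her candidates so far. By (1), $d_t\le C\delta$ always, and $d_t\le s$ once some candidate has fallen within $cs$ of $b_2(x)$. Thus $\Pr(d_t>s)\le(1-cs^{m_2})^t$ for $s\le C\delta$, and

$$\sum_{t\ge0}E\,d_t^{m_1}\le C\int_0^{C\delta}s^{m_1-m_2-1}\,ds\le C\delta.$$

The constants do not depend on $\delta\le1$. By (1) and the Lipschitz continuity of best responses,

$$\lambda_1(x,y_t)\le C|x-b_1(y_t)|^{m_1}\le C(r^{m_1}+d_t^{m_1}).$$

A union bound gives $\Pr(\tau\le t)\le Ctr^{m_1}+C\delta$. Choose $\delta$ with $C\delta\le\frac14$ and take $t=\lfloor1/(4Cr^{m_1})\rfloor$. Then $E\tau\ge(t+1)/2$. □

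The lemma makes no assumption about the stability of the equilibrium.

### 4.2 A Criterion for Convergence

Write

$$x\rightsquigarrow z\quad\text{if}\quad u_1(z,b_2(x))>u_1(x,b_2(x)).$$

Let $U$ be the open set of all $x$ such that $x\rightsquigarrow x^*$ for some equilibrium action $x^*$.

**Definition 3.** A set $X\subset A_1$ is *absorbing* if it is closed, has nonempty interior, and contains $z$ whenever $x\in X$ and $x\rightsquigarrow z$.

**Lemma 3.** *If every absorbing set meets $U$, then the dynamic solves the game.*

*Proof.* Let $\mu$ be invariant, with support $S$, and consider the two-sided stationary chain. The set $S$ is closed under improvements. Indeed, if $a'$ is a strict single-player improvement of $a\in S$, then every neighborhood of $a'$ is entered with positive probability from all states near $a$.

Suppose player 1 best responds at every point of $S$. Then he never moves, so $u_2(a^t)$ is nondecreasing. By stationarity it is constant. Hence nobody moves, and $\mu(\mathcal E)=1$.

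Otherwise the projection of $S$ on $A_1$ has nonempty interior. It is absorbing, because $(x,y)\in S$ implies $(x,b_2(x))\in S$. So $S$ contains a point $(\bar x,b_2(\bar x))$ with $\bar x\rightsquigarrow x^*$ for some equilibrium action $x^*$. Choose a neighborhood $O$ of that point and a small ball $B$ about $x^*$ such that, at every state in $O$, player 1 accepts every candidate in $B$.

Suppose he has just moved to $x\in B$. With probability bounded below, player 2 is chosen next and draws a candidate within $c\delta$ of $b_2(x)$. Whether or not she accepts, (1) shows that the hypotheses of Lemma 2 then hold, provided $x\neq x^*$. Consequently

$$\sum_{k\ge0}\Pr(\text{player 1 moves at step }0\text{ and not at steps }1,\dots,k)\ \ge\ c\,\mu(O)\int_B\frac{dx}{|x-x^*|^{m_1}}=\infty.$$

By stationarity, the $k$th term is the probability that his last move up to step $0$ occurred at step $-k$. These events are disjoint, so the sum is at most one. This is a contradiction. □

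## 5 Reaching an Equilibrium Action

### 5.1 Improving Curves

Define the $C^1$ vector field $\omega(x)=F_1(x,b_2(x))$. Its zeros are the equilibrium actions. At an equilibrium, let $H$ be the negative definite matrix $D^2_{11}u_1$. Then

$$M:=D\omega(x^*)=H(I-Db_1Db_2).\tag{3}$$

A game is *regular* if $M$ is invertible at every equilibrium. Regular games have finitely many equilibria and form an open set. They are dense by Sard's theorem, since adding a linear function of $x$ to $u_1$ adds a constant to $\omega$.

Call a $C^1$ curve $x:[0,1]\to A_1$ *improving* if $\omega(x(t))\cdot\dot x(t)>0$ for all $t$. For such a curve and large $N$, Taylor's theorem gives

$$x(0)\rightsquigarrow x(1/N)\rightsquigarrow\dots\rightsquigarrow x(1).$$

An improving curve therefore cannot leave an absorbing set.

The next lemma is stated for a sequence of games so that it will also yield openness. The sequence may be constant.

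**Lemma 4.** *Let $G_k\to G$ in $\mathcal S$, with equilibrium actions $x_k^*\to x^*$. Let $X_k$ be absorbing for $G_k$ and contain $x_k^*+r_kh_k$, where $0<r_k\to0$ and $h_k\to h$. If $h\cdot Mh<0$, then for large $k$ the set $X_k$ meets the set $U_k$ of $G_k$.*

*Proof.* Since $m_1>m_2$, there is $v\ne0$ with $Db_2(x^*)v=0$. By (3), $v\cdot Mv=v\cdot Hv<0$. Choose the sign of $v$ so that $h\cdot Mv+v\cdot Mh\le0$. Then $z(t)=(1-t)h+tv$ satisfies $z\cdot Mz<0$ on $[0,1]$. For large $R$, the curve $\zeta(t)=e^{-Rt}z(t)$ satisfies

$$\dot\zeta\cdot M\zeta=e^{-2Rt}(\dot z\cdot Mz-R\,z\cdot Mz)>0.$$

Along the curve $x_k^*+r_k(\zeta(t)+h_k-h)$, the field of $G_k$ equals $r_k(M\zeta(t)+o(1))$ uniformly in $t$. For large $k$ this curve is improving, so $X_k$ contains its endpoint

$$\bar x_k=x_k^*+r_k(e^{-R}v+o(1)).$$

By the choice of $v$, player 2's best response to $\bar x_k$ is $\bar y_k=y_k^*+o(r_k)$. Player 1's gradient at $(x_k^*,\bar y_k)$ is therefore $o(r_k)$, and

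$$u_{1,k}(\bar x_k,\bar y_k)-u_{1,k}(x_k^*,\bar y_k)=\tfrac12r_k^2e^{-2R}\,v\cdot Hv+o(r_k^2)<0.$$

Thus $\bar x_k\rightsquigarrow x_k^*$. □

Taking $X_k=A_1$ and $h=v$ shows that $U$ is never empty.

### 5.2 Three Classes of Games

**Theorem 1.** *Let $n=2$ and $m_1>m_2$. The dynamic solves every game in $\mathcal S$ that is (a) zero-sum, (b) monotone, or (c) regular with $m_2=1$.*

*Proof.* By Lemma 3, it suffices to show that any absorbing set $X$ meets $U$.

(a) Let $(x^*,y^*)$ be an equilibrium. For $x\ne x^*$ and $y=b_2(x)$,

$$u_1(x^*,y)\ge u_1(x^*,y^*)>u_1(x,y^*)\ge u_1(x,y).$$

So $U$ contains every $x\ne x^*$.

(b) Since $F_2(x,b_2(x))=0$, inequality (2) gives $\omega(x)\cdot(x-x^*)\le-c|x-x^*|^2$. Hence $h\cdot Mh<0$ for all $h\ne0$. Also, motion straight toward $x^*$ is improving until $x^*$ is reached. Thus $X$ contains a segment ending at $x^*$, and Lemma 4 applies.

(c) Put $f=b_2\circ b_1$. By (3) and regularity, $f'\ne1$ at every fixed point. For $x\in X$, strict quasiconcavity places the segment from $x$ to $b_1(b_2(x))$ in $X$. So for $y\in b_2(X)$, we have $b_1(y)\in X$, and the interval between $y$ and $f(y)$ lies in $b_2(X)$.

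Choose $x_0\in X$ that is not an equilibrium action. Let $J$ be the component of $b_2(X)$ containing $y_0=b_2(x_0)$. It is a compact interval with $f(J)\subset J$. If $J=\{y_0\}$, then $b_1(y_0)$ is an equilibrium action and $x_0\rightsquigarrow b_1(y_0)$, as required.

Otherwise, note that $f(y)-y$ is nonnegative at the left end of $J$, is nonpositive at the right end, and has only simple zeros. So some fixed point $y^*\in J$ has $f'(y^*)<1$. Put $x^*=b_1(y^*)$ and $h=b_1'(y^*)$. Let $y_k\in J\setminus\{y^*\}$ tend to $y^*$ from one side.

If $h\ne0$, the points $b_1(y_k)\in X$ approach $x^*$ along $\pm h$, and

$$h\cdot Mh=(1-f'(y^*))\,h\cdot Hh<0.$$

Lemma 4 applies.

If $h=0$, then $M=H$ is negative definite. Lemma 4 then applies to a subsequence of any sequence in $X\setminus\{x^*\}$ tending to $x^*$. The points $b_1(y_k)$ form such a sequence unless $b_1(y_k)=x^*$ for some $k$. In that case take $x\in X$ with $b_2(x)=y_k$. Then $x\ne x^*$, and the segment from $x$ to $x^*$ lies in $X$ and supplies the sequence. □

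### 5.3 Generic Games

When $m_1\ge3$, the hyperplanes orthogonal to $\omega$ are typically not tangent to any family of hypersurfaces. We exploit this through Chow's theorem [3]. It states that if a family of smooth vector fields on a connected manifold, together with its iterated brackets, spans every tangent space, then any two points are joined by finitely many integral arcs of these fields and their negatives.

**Lemma 5.** *If $m_1\ge3$, then $\mathcal S$ has a dense set of regular games with the following property. For any nonempty open sets $O,O'\subset A_1$, a finite $\rightsquigarrow$-chain leads from a point of $O$ to a point of $O'$.*

*Proof.* Begin with a regular polynomial game, since these are dense. We make three arbitrarily small perturbations, which preserve regularity. Identify $\mathbb R^3$ with the first three coordinate directions of $x$. A bar denotes projection on $\mathbb R^3$, and curls are taken in these coordinates. Let $\beta$ be the first component of $b_2$, and put

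$$g=\overline{\nabla\beta},\qquad w=\bar\omega\times g,\qquad\phi=\bar\omega\cdot\operatorname{curl}\bar\omega.$$

First, replace the argument $y_1$ of $u_2$ by $y_1-\xi\cdot x$, with $\xi\in\mathbb R^3$. This adds $\xi$ to $g$. By Sard's theorem, we may assume that $\{g=0\}$ is a submanifold of codimension three in the interior of $A_1$.

Second, add $\xi'\cdot x$ to $u_1$, with $\xi'\in\mathbb R^3$. This adds $\xi'$ to $\bar\omega$. By parametric transversality, we may assume that $\{g\ne0,\ w=0\}$ is a submanifold of codimension two.

Third, add $\psi(x)(y_1-\beta(x))$ to $u_1$, where $\psi$ is a polynomial of degree at most two. This replaces $\bar\omega$ by $\bar\omega-\psi g$, leaves $w$ unchanged, and replaces $\phi$ by

$$\phi-\psi\,g\cdot\operatorname{curl}\bar\omega+\partial_w\psi.$$

At a point $x_0$ with $w(x_0)\ne0$, put $\ell(x)=w(x_0)\cdot(x-x_0)$. The choice $\psi=\ell$ changes $\phi(x_0)$ by $|w(x_0)|^2$. The choice $\psi=\ell^2$ fixes $\phi(x_0)$ and changes $\partial_w\phi(x_0)$ by $2|w(x_0)|^4$. So the affine map from $\psi$ to $(\phi,\partial_w\phi)(x_0)$ is onto. By transversality again, we may assume that $\{w\ne0,\ \phi=\partial_w\phi=0\}$ is a submanifold of codimension two.

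For the resulting game, let $\Omega$ be the open set of interior points where $w\ne0$ and $(\phi,\partial_w\phi)\ne0$. Its complement in the interior is a finite union of submanifolds of codimension at least two. Hence $\Omega$ is dense and connected.

The fields $w$ and $z=\bar\omega\times w$ are orthogonal to $\omega$. Regarding $\omega$ as a one-form, we have

$$\omega([w,z])=-d\omega(w,z)=-|w|^2\phi.$$

At a point where $\phi=0$, the bracket $[w,z]$ lies in the plane spanned by $w$ and $z$, and $d\omega$ vanishes on that plane. At such a point

$$\omega([w,[w,z]])=-|w|^2\partial_w\phi\ne0.$$

So the smooth fields orthogonal to $\omega$ satisfy Chow's hypothesis on $\Omega$.

Join a point of $O\cap\Omega$ to a point of $O'\cap\Omega$ by integral arcs of such fields. Replace each field $v$ used by $v+\epsilon\omega$. For small $\epsilon>0$, the new arcs are improving and the last one still ends in $O'$. □

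**Theorem 2.** *If $n=2$ and $m_1>m_2$, then the dynamic solves every game in an open dense subset of $\mathcal S$.*

*Proof.* For $m_1=2$ this follows from Theorem 1(c). For $m_1\ge3$, it suffices to show that the criterion of Lemma 3 holds throughout a neighborhood of any game $G$ supplied by Lemma 5.

Suppose instead that $G_k\to G$ and that $X_k$ is absorbing for $G_k$ but misses $U_k$. By regularity, for large $k$ the equilibrium actions of $G_k$ consist of exactly one point near each equilibrium action of $G$. Choose $x_k\in X_k$ farthest from this finite set, at distance $r_k>0$. Write $x_k=x_k^*+r_kh_k$, where $x_k^*$ is a nearest equilibrium action. Pass to a subsequence along which $x_k\to\bar x$, $r_k\to r$ and $h_k\to h$.

Suppose $r>0$. Then $\bar x$ is not an equilibrium action of $G$. The sets $\{z:\bar x\rightsquigarrow z\}$ and $U$ are nonempty and open, so a finite chain in $G$ leads from $\bar x$ into $U$. This involves finitely many strict inequalities, and the equilibria persist. Hence for large $k$ a chain in $G_k$ leads from $x_k$ into $U_k$, a contradiction.

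Suppose $r=0$. For large $k$, the point $x_k$ is interior to $A_1$ and locally maximizes $|x-x_k^*|$ on $X_k$. Every direction $v$ with $\omega_k(x_k)\cdot v>0$ points into $X_k$, and so has $v\cdot h_k\le0$. Thus $\omega_k(x_k)$ is a negative multiple of $h_k$. Dividing by $r_k$ and passing to the limit shows that $Mh$ is a nonpositive multiple of the unit vector $h$. Since $M$ is invertible, $h\cdot Mh<0$. Lemma 4 gives a contradiction. □

## 6 Why the Other Cases Fail

We now construct games in which the equilibrium repels play more strongly than waiting can offset. The method is the drift criterion for Markov chains [13], applied to functions that are infinite at the equilibrium.

### 6.1 Two Families of Games

Let $\gamma$ be large, and put $q(z)=\frac12|z|^2+n\gamma\sum_kz_k^4$. Write $a_{i1}$ and $F_{i1}$ for the first coordinates of $a_i$ and $F_i$.

**Game A.** There are two players, $m_1=m_2=m$, and

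$$u_1=-u_2=\gamma\,a_1\cdot a_2-q(a_1)+q(a_2).$$

**Game B.** The number of players and their dimensions are arbitrary, and

$$u_i=-\tfrac12|a_i|^2+\tfrac12a_{i1}a_{n1}\quad(i<n),\qquad u_n=-q(a_n)-\gamma\,a_{n1}\sum_{i<n}a_{i1}.$$

Own Hessians are negative definite, and own gradients point inward on the boundary, so both games lie in $\mathcal S$. Both are monotone with equilibrium $0$. In Game A take equal weights. In Game B take $w_n=1/(2\gamma)$ and all other weights equal to one.

We treat all games sufficiently close to these, where the required closeness may depend on $\gamma$. In each such game we translate coordinates to put the equilibrium at $0$. In this section, **the constants $c$ and $C$ do not depend on $\gamma$, the perturbation or $T$**. Constants $C_G$ may depend on the game, but not on $T$. The neighborhoods of $0$ that we use, and the meaning of "small $T$", may also depend on the game.

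### 6.2 Preliminary Estimates

Put $\mathcal L=n(K^T-I)$, so that

$$\mathcal LV(a)=\sum_i\int p_i(z,a)\,[V(z,a_{-i})-V(a)]\,dz.$$

Suppose $V,f,s\ge0$, that $V$ is finite $P^T$-almost everywhere, and that $\mathcal LV\le s-f$ wherever $V$ is finite. Then

$$\int f\,dP^T\le\int s\,dP^T.\tag{4}$$

To see this, integrate $\mathcal L(V\wedge R)\le(s-f)\mathbf 1\{V\le R\}$ and let $R\to\infty$.

Next let $g\ge0$ be a function on $A_j$. Stationarity gives $\int\mathcal Lg\,dP^T=0$ for bounded $g$. By monotone convergence, for all $g\ge0$,

$$\int\lambda_j(a)g(a_j)\,dP^T\le\int_{A_j}g(z)\,dz.\tag{5}$$

In particular $P^T(a_j=0)=0$ when $T>0$.

**Lemma 6.** *In a game close to A or B, let $Q$ be a compact set not containing $0$. There is $C_G$, depending also on $Q$, such that $\int_Qg(a_j)\,dP^T\le C_G\int g$ for all $T>0$, all $j$ and all $g\ge0$.*

*Proof.* For $i<n$, the derivatives $\partial F_{n1}/\partial a_{i1}$ and $\partial F_{i1}/\partial a_{n1}$ never vanish. Improvements form open sets. So a player $i<n$ who can improve can do so in a way that leaves player $n$ able to improve. Likewise, player $n$, if able to improve, can leave any given other player able to improve. From every nonequilibrium state there is thus a chain of at most three improvements in which $j$ moves.

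Improvements are accepted with probability at least $\frac12$ at every $T$. By continuity and compactness, $j$ moves within three steps with probability at least some $\delta>0$, uniformly over $Q$ and $T$. Splitting according to his first move in the stationary chain, and using (5),

$$\delta\int_Qg(a_j)\,dP^T\le\sum_{t=0}^2E[g(a_j^t)\lambda_j(a^t)]\le3\int g.\qquad\square$$

Put $\rho_i=|a_i-b_i(a_{-i})|+\sqrt T$, with $0\le T\le1$. Given $a_{-i}$, call player $i$ *round* on a convex set of actions if $\frac12I\le-D^2_{ii}u_i\le2I$ there. If that set contains his best response, then (1) holds on it with constants $\frac14$ and $1$. In games close to A or B, every player is round near $0$. In games close to B, the players $i<n$ are round everywhere.

**Lemma 7.** *If player $i$ is round on the actions within $\rho_i$ of $b_i(a_{-i})$, then*

$$|F_i(a)|\le2\rho_i,\qquad\lambda_i(a)\ge c\rho_i^{m_i}.\tag{6}$$

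*If he is round on all of $A_i$, then for each fixed $s\in(0,m_i)$,*

$$\int p_i(z,a)\,(|a_i|/|z|)^s\,dz\le C\lambda_i(a).\tag{7}$$

*Proof.* The case $\rho_i=0$ is trivial. The gradient bound follows from the Hessian bound. A candidate within $\rho_i/4$ of $b_i$ loses at most $T/4$ relative to $a_i$. Almost every such candidate is accepted with probability at least $\frac13$, which gives (6).

A candidate with $|z-b_i|\ge4\rho_i$ loses at least $\frac3{16}|z-b_i|^2$. Since $T\le\rho_i^2$, it follows that

$$p_i(z,a)\le C\exp(-c|z-a_i|^2/\rho_i^2)\quad\text{for all }z.$$

In (7), the region $|z|\ge|a_i|/2$ contributes at most $2^s\lambda_i$. The remaining region contributes at most $C|a_i|^{m_i}\exp(-c|a_i|^2/\rho_i^2)\le C\rho_i^{m_i}\le C\lambda_i$. □

### 6.3 Two Players of Equal Dimension

**Lemma 8.** *For large $\gamma$, every game close to A satisfies $P^T(|a|<\epsilon)\le C_G\,\epsilon^{m/3}$ for all small $T>0$ and all $\epsilon>0$.*

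*Proof.* Let $W$ be a product of two small open balls about $0$, and put

$$V=\mathbf 1_W\,(|a_1||a_2|)^{-2m/3}.$$

Since $0\le p_i\le1$, the integral $\int p_i|z|^{-2m/3}dz$ is at most the integral of $|z|^{-2m/3}$ over the centered ball of volume $\lambda_i$. That integral is $C\lambda_i^{1/3}$. By Young's inequality, at points of $W$ where $V$ is finite,

$$\mathcal LV\le V\sum_i\big(C|a_i|^{2m/3}\lambda_i^{1/3}-\lambda_i\big)\le V\big(C|a|^m-\tfrac12(\lambda_1+\lambda_2)\big).$$

In Game A, all singular values of $DF(0)$ exceed $\gamma$. So in a nearby game $|F(a)|\ge\gamma|a|/2$ on $W$, and (6) gives $\lambda_1+\lambda_2\ge c\gamma^m|a|^m$. For large $\gamma$ we obtain

$$\mathcal LV\le-|a|^mV\le-|a|^{-m/3}.$$

Outside $W$ we have $\mathcal LV\le C(|a_1|^{-2m/3}+|a_2|^{-2m/3})$. By Lemma 6, the integral of this bound over the complement of $W$ is at most $C_G$. Now (4) gives $\int_W|a|^{-m/3}dP^T\le C_G$, and Markov's inequality completes the proof. □

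### 6.4 Three or More Players

Consider a game close to B. For later use we allow $n=2$ at first. Write $x=(a_1,\dots,a_{n-1})$ and $y=a_n$, and define

$$\omega_i(x)=F_i(x,b_n(x)),\qquad\Lambda(x)=\max_{i<n}|\omega_i(x)|^{m_i},\qquad\lambda=\sum_{i<n}\lambda_i.$$

Thus $\Lambda$ measures how fast the first $n-1$ players move once the last has caught up.

In Game B itself, $D\omega(0)=-I-\frac\gamma2hh^\top$, where $h\cdot x=\sum_{i<n}a_{i1}$. Let $W=\prod_{i<n}W_i$ be a product of small open balls about $0$ on which $|\omega|\le1$ and $D\omega$ is within $\frac12$ of this matrix in operator norm. For $x\in W$ and $s>0$,

$$\Lambda(x)\ge c|x|^{m_1},\qquad\operatorname{vol}\{z\in W_i:\Lambda(z,x_{-i})\le s\}\le Cs/\gamma.\tag{8}$$

The first bound follows from $|\omega(x)|\ge|x|/2$. For the second, let $\Delta=\operatorname{diag}(1+\gamma/2,1,\dots,1)$. The map $z\mapsto-\Delta^{-1}\omega_i(z,x_{-i})$ has derivative within $\frac12$ of the identity on the convex set $W_i$. It is therefore injective, with Jacobian at least $2^{-m_i}$. It sends the set in (8) into an ellipsoid of volume at most $Cs/\gamma$.

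Fix $\theta<\frac12$ such that $\kappa:=\theta(2m_1+m_2)-m_1>0$. Define

$$V_0(x)=\begin{cases}\mathbf 1_W(x)\,\big(\Lambda(x)\,|a_1|^{m_1}|a_2|^{m_2}\big)^{-\theta},&n\ge3,\\[2pt] \mathbf 1_W(x)\,\Lambda(x)^{-\theta},&n=2.\end{cases}$$

**Lemma 9.** *For large $\gamma$, every game close to B has the following property. For each small $T\ge0$ there is a function $V$ on $A$ with $V_0\le V\le2V_0$ such that*

$$\mathcal LV\le-c\Lambda V_0\quad\text{wherever }x\in W\text{ and }V_0(x)<\infty.$$

*Proof.* We first bound the moves of a player $i<n$. By (8),

$$\int_{W_i}p_i\,\Lambda(z,x_{-i})^{-2\theta}dz\le\int_0^\infty\min\{\lambda_i,\ C\gamma^{-1}t^{-1/(2\theta)}\}\,dt\le C\gamma^{-2\theta}\lambda_i^{1-2\theta}.$$

Apply the Cauchy–Schwarz inequality, using (7) with $s=2\theta m_i$ when $|a_i|$ appears in $V_0$. This gives

$$\int p_i\,V_0(z,x_{-i})\,dz\le C\gamma^{-\theta}\Lambda^\theta\lambda_i^{1-\theta}V_0\le C\gamma^{-\theta}(\Lambda+\lambda)V_0.\tag{9}$$

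The rate $\lambda$ can be much smaller than $\Lambda$ while player $n$ lags behind her best response. We compensate with a penalty for lagging. Put

$$\sigma=\max\{\tfrac14\Lambda^{1/m_n},\sqrt T\},\qquad Y(x)=\{y:u_n(x,b_n(x))-u_n(x,y)\le\sigma^2\}.$$

Her loss from playing $z$ is at least $\frac14|z-b_n(x)|^2$ everywhere, and she is round near $0$. For small $W$ and $T$, the set $Y(x)$ therefore lies between the balls of radii $\sigma$ and $2\sigma$ about $b_n(x)$. From outside $Y(x)$, she enters it at rate at least $c\sigma^{m_n}$. Since $T\le\sigma^2$, from inside she leaves it at rate at most

$$\int\exp\big(1-|z-b_n(x)|^2/(4\sigma^2)\big)\,dz\le C\sigma^{m_n}.$$

Suppose $y\in Y(x)$, and let $i$ attain the maximum in $\Lambda$. Since $\Lambda\le1$ and $m_n\le m_i$, we have $\Lambda^{1/m_n}\le|\omega_i|$. The map $F_i$ is $1$-Lipschitz in $y$, so

$$|\omega_i|\le|F_i(x,y)|+2\sigma\le4\rho_i+\tfrac12|\omega_i|.$$

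Together with (6), this shows that

$$\Lambda\le C\lambda\quad\text{when }y\in Y(x).\tag{10}$$

For $0<\eta\le4^{-m_n}$, define

$$V=V_0\,\big(1+\eta\,\Lambda\,\sigma^{-m_n}\mathbf 1\{y\notin Y(x)\}\big),$$

with $V=\infty$ where $V_0=\infty$. Then $V_0\le V\le2V_0$.

Player $n$ contributes at most $-c\eta\Lambda V_0$ to $\mathcal LV$ when $y\notin Y(x)$, and at most $C\eta\Lambda V_0$ when $y\in Y(x)$. By (10), her contribution is at most $\eta(C\lambda-c\Lambda)V_0$ in both cases. Adding the other players by means of (9),

$$\mathcal LV\le\big[C\gamma^{-\theta}(\Lambda+\lambda)-\lambda+\eta(C\lambda-c\Lambda)\big]V_0.$$

Choose $\eta$ with $C\eta\le\frac12$, and then choose $\gamma$ large. □

**Lemma 10.** *If $n\ge3$ and $\gamma$ is large, every game close to B satisfies $P^T(|a|<\epsilon)\le C_G\,\epsilon^\kappa$ for all small $T>0$ and all $\epsilon>0$.*

*Proof.* For $x\in W$, (8) gives $\Lambda V_0\ge c|x|^{-\kappa}$.

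For $x\notin W$ we have $\mathcal LV\le2\sum_{i<n}\int V_0(z,x_{-i})\,dz$. The integrals of $\Lambda^{-2\theta}$ over the slices of $W$ are bounded by (8), and $|z|^{-2\theta m_i}$ is integrable on $W_i$. The Cauchy–Schwarz inequality therefore gives

$$\mathcal LV\le C|a_1|^{-\theta m_1}|a_2|^{-\theta m_2}\le C\big(|a_1|^{-2\theta m_1}+|a_2|^{-2\theta m_2}\big).$$

By Lemma 6, the integral of the right side over $\{x\notin W\}$ is at most $C_G$. Lemma 9 and (4) now give $\int_{x\in W}|x|^{-\kappa}dP^T\le C_G$. Apply Markov's inequality. □

## 7 The Main Result

### 7.1 The Classification

**Theorem 3.** *Fix $n\ge2$ and the dimensions $m_1,\dots,m_n$. The following are equivalent.*

1. *$n=2$ and $m_1\ne m_2$.*
2. *The dynamic solves every game in an open dense subset of $\mathcal S$.*
3. *The games in which $P^T$ concentrates on $\mathcal E$ as $T\to0$ are dense in $\mathcal S$.*

*If these conditions fail, there are $\kappa>0$ and a nonempty open set of monotone, Nash connected games in $\mathcal S$ whose unique equilibrium $a^*$ satisfies*

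$$\limsup_{T\to0}P^T(|a-a^*|<\epsilon)\le C_G\,\epsilon^\kappa\quad\text{for all }\epsilon>0.$$

*For $n=2$, this set contains a zero-sum game.*

*Proof.* Theorem 2 shows that statement 1 implies statement 2, and Lemma 1 shows that statement 2 implies statement 3. If statement 1 fails, Lemma 8 or Lemma 10 supplies the open set, so statement 3 fails. These games are monotone, and hence Nash connected by Section 2. □

The counterexamples locate the gap in the proof of Theorem 2 of [8]. That proof uses the claim that the support of one ergodic measure of $K$ cannot strictly contain the support of another. In our games, any limit of $P^T$ is invariant and gives $a^*$ no mass, so some ergodic measure does the same. Its support is closed under improvements and therefore contains $a^*$. It thus strictly contains the support of the point mass at $a^*$.

### 7.2 Sample Paths Need Not Converge

Convergence in probability cannot be strengthened to almost sure convergence, even generically.

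**Theorem 4.** *Let $n=2$, $m_1>m_2$ and $T=0$. There is a nonempty open set of games in $\mathcal S$, each with a unique equilibrium $a^*$, with the following property. From every initial state with $a_1\ne a_1^*$, play converges to $a^*$ in probability, while almost every sample path has no limit.*

*Proof.* Take the games close to B. Theorem 1(b) and Lemma 1 give convergence in probability. Hence, almost surely, a convergent path can only have limit $a^*=0$.

Almost surely $x$ never equals $0$, so $V$ is finite along the path. Condition on the state at any fixed time. By Lemma 9, the process $V(a^t)$, stopped when $x$ leaves $W$, is a nonnegative supermartingale and so is almost surely bounded. A path converging to $0$ would remain in $W$ from some time on and have $V(a^t)\to\infty$. Such paths therefore have probability zero. □

### 7.3 A Useless Coordinate

**Corollary 1.** *Consider a two-player game in $\mathcal S$ with $m_1=m_2$ and $D^2_{11}u_1$ negative definite. Suppose it is zero-sum, or monotone, or regular with scalar actions. Give player 1 an extra coordinate $s\in[-\frac12,\frac12]$ and the utility $u_1-s^2$. Then the dynamic solves the enlarged game, whose equilibria are the original ones with $s=0$.*

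*Proof.* The enlarged game lies in $\mathcal S$, and the enlargement preserves monotonicity and regularity. In the zero-sum case, adding $s^2$ to $u_2$ restores the zero-sum property without changing the dynamic. Apply Theorem 1. □

In Game A, for example, the dynamic gives the equilibrium limiting probability zero. If one player also searches over a variable that his opponent ignores, and whose best value is always zero, that probability becomes one.

## 8 Conclusion

For smooth quasiconcave games with interior best responses, generic success of the stochastic response dynamic depends only on the number of players and their dimensions. With two players of unequal dimension, uniform sampling separates their time scales, and long waits near equilibrium outweigh the excursions away from it. In every other configuration there are monotone games, robust to perturbation, in which the excursions prevail.

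Our results give no rate of convergence and do not say which equilibrium is selected when there are several. They also leave out boundary best responses and kinked payoffs. Corners and kinks change the exponent in a player's acceptance rate, so the comparison of dimensions would have to be reworked for those games.

## References

[1] A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428, 2026.

[2] S. Bervoets, M. Bravo, and M. Faure. Learning with minimal information in continuous games. *Theoretical Economics*, 15:1471–1508, 2020.

[3] W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117:98–105, 1939.

[4] M. Dindoš and C. Mezzetti. Better-reply dynamics and global convergence to Nash equilibrium in aggregative games. *Games and Economic Behavior*, 54:261–292, 2006.

[5] S. R. Foguel. On the "zero-two" law. *Israel Journal of Mathematics*, 10:275–280, 1971.

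[6] D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

[7] J. W. Friedman and C. Mezzetti. Learning in games by random sampling. *Journal of Economic Theory*, 98:55–84, 2001.

[8] A. Gandhi. The stochastic response dynamic: A new approach to learning and computing equilibrium in continuous games. Working paper, University of Chicago Graduate School of Business.

[9] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60:135–154, 2007.

[10] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93:1830–1836, 2003.

[11] A. D. Jaggard, N. Lutz, M. Schapira, and R. N. Wright. Self-stabilizing uncoupled dynamics. arXiv:1403.5791, 2014.

[12] D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability*, 13:1231–1251, 2003.

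[13] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, 1993.

[14] Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74:189–197, 1980.

[15] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33:520–534, 1965.

[16] N. Schofield. Instability of simple dynamic games. *Review of Economic Studies*, 45:575–594, 1978.
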